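# Spare factors and minimax regret in reduced rank regression with functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced rank models are often fitted to functional data whose regression coefficient does not have low rank. We ask how many factors must be fitted in order to predict as well as the best $r$-factor model, up to the usual nonparametric error $n^{-\alpha/(\alpha+1)}$. The coefficient ranges over a ball defined by a reproducing kernel, the predictor has bounded kurtosis, and its kernel-transformed covariance has eigenvalues of order $j^{-\alpha}$, $\alpha>1$. For Gaussian errors that are independent of the predictor and have any nonzero covariance, we determine the minimax regret of estimators of rank $r+k$, up to constants, for all $n$, $r$ and $k$. The estimator of Lin, Jiang, Lian and Zhang attains it. For fixed $r$ the regret is of order $n^{-1/2}$ when $k=0$, and of order $n^{-\alpha/(\alpha+1)}$ when $k=1$. One spare factor suffices uniformly in $r$ if and only if the $l$th eigenvalue of the error covariance is $O(l^{-2+1/\alpha})$. Otherwise no bounded number suffices. The sufficiency part does not need Gaussian errors.

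*Keywords:* Functional response, Minimax regret, Oracle inequality, Reduced rank regression, Reproducing kernel Hilbert space.

## 1. Introduction

The standard model relating a random curve $Y$ to another random curve $X$ is

$$Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\tag{1}$$

where $X,Y,\epsilon$ are centered random elements of $L^2([0,1])$ and $\mathrm E(\epsilon\mid X)=0$; see [16]. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Suppose that $\beta(t,\cdot)$ belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and that the covariance of $K^{1/2}X$ has eigenvalues of order $j^{-\alpha}$. The optimal rate for prediction is then $\delta_n=n^{-\alpha/(\alpha+1)}$. This was shown in [6] for scalar responses and in [12] for functional responses.

Extending classical reduced rank regression [1, 8] and its ridge version [15], Lin et al. [14] proposed to fit a coefficient of the form

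$$\sum_{j=1}^r a_j(t)b_j(s).\tag{2}$$

They proved that their estimator has rate $\delta_n$ when $\beta$ itself has the form (2), with $r$ fixed and with $r$ distinct nonzero population eigenvalues. Their fourth simulation example points to a different use of the method. There the true rank is 50, at most five factors are fitted, and (2) is only a parsimonious approximation.

In that situation the natural benchmark is the best model of the form (2), whose prediction risk we denote by $\rho_r$. We call the risk of an estimator minus $\rho_r$ its *regret*. How many factors must be fitted for the regret to be $O(\delta_n)$?

We answer this question over an RKHS ball, under the eigenvalue and kurtosis conditions of [14]. Let the error be Gaussian and independent of $X$, with covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, not all zero, and put $\omega_r=\sigma_1+\cdots+\sigma_r$. We show that the minimax regret of estimators of rank at most $r+k$ has exact order

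$$\psi_n(r,k)=n^{-\alpha/(\alpha+1)}+\min\left\{\frac{\omega_r}{r^{\alpha/2}\sqrt n},\ \left(\frac{\omega_r^2}{n}\right)^{(\alpha+1)/(\alpha+2)}k^{-\alpha/(\alpha+2)}\right\},\tag{3}$$

where the second entry of the minimum is $+\infty$ if $k=0$. The estimator of [14], run with $r+k$ factors, attains this order without knowledge of the error covariance.

Thus, for fixed $r$, no estimator of rank $r$ has worst-case regret of smaller order than $n^{-1/2}$, however large $\alpha$ is. A single spare factor restores the rate $\delta_n$. Whether it does so for all $r$ at once depends on the roughness of the error: the condition $\sigma_l^2=O(l^{-2+1/\alpha})$ is necessary and sufficient. The decay of the $\sigma_l$ has no effect on the usual minimax rate, but it determines how parsimonious an accurate estimator can be.

Several lines of work are related to this one. In finite dimensions, the oracle inequalities of [5] multiply the approximation error by a constant larger than one. Those of [9] have leading constant one, but concern an estimator whose rank is not prescribed. For infinite-dimensional responses, the bounds in [3, 10] allow a misspecified rank and have stochastic terms of order $n^{-1/2}$ or larger in squared loss. Slow rates without an eigengap, and fast rates with one, are known for principal component analysis [17], and we use an excess risk identity from that work. In factor models, [13] shows that a bounded overestimate of the true rank does not slow down estimation. The article [14] refers to a supplement for misspecified ranks. We have not had access to it, and our comparisons are with the theorems in the article.

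Two general ideas also precede our results. First, nonconvex classes can force slow rates [11], and this can be avoided by combining two members of the class [2], which here would double the rank. Second, a few additional directions stabilize randomized low-rank approximation [7]. To our knowledge, neither the rate (3) nor the criterion for one spare factor has appeared in the literature.

Section 2 defines the estimator and states the results. Section 3 works out some examples, and Section 4 contains closing remarks. All proofs are in the Appendix.

## 2. Estimation and minimax regret

### 2.1. The best reduced rank model in the population

We write $(x\otimes y)g=\langle y,g\rangle x$. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms, and $\|\cdot\|_{(q)}$ is the sum of the $q$ largest singular values.

Let $K$ be a continuous positive definite kernel, identified with its integral operator. Put $Z=K^{1/2}X$ and

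$$T=\mathrm E(Z\otimes Z)=\sum_{j\ge1}\gamma_j\,e_j\otimes e_j,\qquad\gamma_1\ge\gamma_2\ge\cdots.$$

For a fixed $L>0$, the parameter space is

$$\mathcal B=\left\{\beta:\int_0^1\|\beta(t,\cdot)\|_{\mathcal H_K}^2\,dt\le L^2\right\}.$$

It imposes neither a rank condition nor smoothness in $t$. Write $\beta(t,\cdot)=K^{1/2}f(t,\cdot)$, with $f(t,\cdot)$ orthogonal to the null space of $K$, and let $F$ be the integral operator with kernel $f$. Then (1) becomes $Y=FZ+\epsilon$ with $\|F\|_2\le L$.

The prediction risk of $\tilde\beta\in L^2([0,1]^2)$ is

$$\mathcal R(\tilde\beta)=\mathrm E^*\left\|\int_0^1\{\tilde\beta(\cdot,s)-\beta(\cdot,s)\}X^*(s)\,ds\right\|^2,$$

where $\mathrm E^*$ integrates only over a new predictor $X^*$, independent of the sample. The rank and range of $\tilde\beta$ are those of its integral operator.

Let $M=FTF^*$ be the covariance of $\mathrm E(Y\mid X)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $a_j$. Let $P_r$ project onto the span of $a_1,\ldots,a_r$. If $\tilde P$ projects onto the range of $\tilde\beta$, then

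$$\mathcal R(\tilde\beta)\ge\operatorname{tr}\{(I-\tilde P)M\}.\tag{4}$$

Hence the smallest risk among coefficients of rank at most $r$ is

$$\rho_r=\sum_{j>r}\mu_j,$$

and it is attained by $P_rF$.

### 2.2. Empirical estimator and its regret

Let $\hat T=n^{-1}\sum_iZ_i\otimes Z_i$ and $\hat T_{YX}=n^{-1}\sum_iY_i\otimes Z_i$. For $\lambda>0$, define

$$\hat F=\hat T_{YX}(\hat T+\lambda I)^{-1},\qquad\hat M=\hat T_{YX}(\hat T+\lambda I)^{-1}\hat T_{YX}^*.$$

Let $\hat a_1,\hat a_2,\ldots$ be orthonormal eigenfunctions of $\hat M$ in decreasing order of eigenvalue, with ties broken in any measurable way. The $q$-factor estimator of [14] is

$$\hat\beta_q(t,s)=\sum_{j=1}^q\hat a_j(t)\hat b_j(s),\qquad\hat b_j=K^{1/2}\hat F^*\hat a_j.$$

It corresponds to the operator $\hat P_q\hat F$, where $\hat P_q$ projects onto the span of $\hat a_1,\ldots,\hat a_q$. Throughout we take $\lambda\asymp\delta_n$, with the same value for every $q$. Our assumptions are as follows.

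(A1) $\mathrm E\|X\|^2<\infty$, and $c_1j^{-\alpha}\le\gamma_j\le c_2j^{-\alpha}$ for all $j$, where $\alpha>1$ and $c_1,c_2>0$.

(A2) $\mathrm E\langle X,f\rangle^4\le\kappa(\mathrm E\langle X,f\rangle^2)^2$ for all $f\in L^2([0,1])$.

(A3) $\mathrm E(\epsilon\mid X)=0$ and $\mathrm E(\langle\epsilon,h\rangle^2\mid X)\le\langle\Sigma h,h\rangle$ for all $h\in L^2([0,1])$. Here $\Sigma$ is a nonzero positive trace-class operator with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$.

The decay and kurtosis conditions in (A1) and (A2) are those used for rates in [6, 14]. No eigenvalues are required to be distinct. The positive constants $c,C$ below depend only on $\alpha,c_1,c_2,\kappa,L,\sigma_1,\operatorname{tr}\Sigma$, on the constants in $\lambda\asymp\delta_n$, and on any constant in a further stated hypothesis. They never depend on $n$, $r$, $k$ or $\beta$.

We first record that spare factors are unnecessary when there is a relative eigengap.

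**Proposition 1.** *Assume (A1)–(A3) and $\beta\in\mathcal B$. If $r\ge1$ and $\mu_{r+1}\le(1-g)\mu_r$ for some $g\in(0,1]$, then $\mathrm E\mathcal R(\hat\beta_r)\le\rho_r+C\delta_n/g$.*

If $\beta$ has rank at most $r$, we may take $g=1$ and recover the prediction rate of [14]. The next result replaces the eigengap by one spare factor.

**Theorem 1.** *Assume (A1)–(A3), and suppose that for some constant $c_3$,*

$$\sigma_l^2\le c_3\,l^{-2+1/\alpha}\quad\text{for all }l\ge1.\tag{5}$$

*Then, for every $\beta\in\mathcal B$ and $n\ge1$,*

$$\mathrm E\sup_{r\ge1}\{\mathcal R(\hat\beta_{r+1})-\rho_r\}_+\le Cn^{-\alpha/(\alpha+1)}.$$

The risks of the fitted models therefore interlace those of the best population models, up to the usual error:

$$\rho_{r+1}\le\mathcal R(\hat\beta_{r+1})\le\rho_r+O_p(\delta_n)\quad\text{simultaneously for all }r.$$

In particular, the statement remains valid when $r$ is chosen from the data.

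For an exact minimax result we specify the error distribution.

(B1) The error $\epsilon$ is independent of $X$ and centered Gaussian, with covariance $\Sigma\ne0$.

This implies (A3). With the laws of $X$ and $\epsilon$ fixed, define

$$\operatorname{Reg}_n(r,k)=\inf_{\tilde\beta}\ \sup_{\beta\in\mathcal B}\ \mathrm E\{\mathcal R(\tilde\beta)-\rho_r\}.$$

The infimum is over all estimators of rank at most $r+k$, including those that use these two laws.

**Theorem 2.** *Under (A1), (A2) and (B1), for all integers $n\ge1$, $r\ge1$ and $k\ge0$,*

$$c\,\psi_n(r,k)\le\operatorname{Reg}_n(r,k)\le\sup_{\beta\in\mathcal B}\mathrm E\{\mathcal R(\hat\beta_{r+k})-\rho_r\}_+\le C\,\psi_n(r,k),$$

*where $\psi_n$ is given by (3). The last inequality also holds if (B1) is replaced by (A3) together with*

$$q\sum_{l>q}\sigma_l^2\le c_4\,\omega_q^2\quad\text{for all }q\ge1.\tag{6}$$

Condition (6) holds when $\Sigma$ has finite rank, and when $\sigma_l^2\asymp l^{-\nu}$ for some $\nu>1$. The upper bound concerns the positive part of the regret, so it does not rely on favorable samples compensating for unfavorable ones.

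The form of (3) can be explained informally. If $m\ge r$ eigenvalues of $M$ are nearly tied, the RKHS constraint limits their common size to $\tau\asymp m^{-\alpha-1}$. Selecting $r$ directions within this cluster from noisy data costs about $\omega_r(m\tau/n)^{1/2}$, while each spare factor recovers about $\tau$. Maximizing the difference over $m$ gives the second term of (3).

### 2.3. The number of spare factors

For fixed $r$, Theorem 2 gives

$$\operatorname{Reg}_n(r,0)\asymp n^{-1/2},\qquad\operatorname{Reg}_n(r,1)\asymp n^{-\alpha/(\alpha+1)}.$$

When $r$ is unrestricted, it shows that condition (5) cannot be weakened.

**Corollary 1.** *Under (A1), (A2) and (B1), the following are equivalent.*

*(i) $\sigma_l^2=O(l^{-2+1/\alpha})$.*

*(ii) $\sup_{r\ge1}\operatorname{Reg}_n(r,1)=O(\delta_n)$.*

*(iii) $\sup_{r\ge1}\operatorname{Reg}_n(r,k)=O(\delta_n)$ for some fixed $k$.*

For slower polynomial decay, the required number of spare factors is a power of $n$.

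**Corollary 2.** *Assume (A1), (A2), (B1) and $\sigma_l^2\asymp l^{-\nu}$ with $1<\nu<2-1/\alpha$. Then $\sup_{r\ge1}\operatorname{Reg}_n(r,k_n)=O(\delta_n)$ if and only if*

$$\liminf_{n\to\infty}k_n/n^{\zeta}>0,\qquad\text{where}\quad\zeta=\frac{\alpha(2-\nu)-1}{(\alpha+1)(\alpha+\nu-2)}.$$

## 3. Examples

### 3.1. Errors of finite rank

In the simulations of [14], the kernel and the covariance of $X$ share the cosine eigenfunctions. Their eigenvalues have orders $j^{-4}$ and $j^{-2}$, so $\alpha=6$. The errors are Gaussian and of finite rank, so (5) holds. Take $X$ to be Gaussian, which gives (A2).

For fixed $r$, the minimax regret with exactly $r$ factors is of order $n^{-1/2}$. With $r+1$ factors it is of order $n^{-6/7}$, uniformly in $r$. Further factors do not improve this order.

### 3.2. Fractional Brownian errors

Let $X$ satisfy (A1) and (A2), and let $\epsilon$ be an independent fractional Brownian motion with Hurst index $H$. Then $\sigma_l^2\asymp l^{-1-2H}$ by [4]. By Corollary 1, one spare factor suffices uniformly in $r$ exactly when

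$$H\ge\frac{\alpha-1}{2\alpha}.$$

Ordinary Brownian motion meets this condition for every $\alpha$. For $\alpha=6$ the critical index is $5/12$. At $\alpha=6$ and $H=1/4$, the number of spare factors needed uniformly in $r$ has order $n^{4/77}$.

## 4. Conclusion

We have studied functional reduced rank regression as an approximation to a coefficient of arbitrary rank. For polynomial predictor spectra, bounded kurtosis and Gaussian errors, the estimator of [14] has the optimal order of regret over an RKHS ball, for every benchmark rank and every number of spare factors. Under (5), fitting one more factor than the benchmark removes the need for an eigengap at all ranks simultaneously.

The lower bounds are worst-case statements. As Proposition 1 indicates, they come from coefficients with nearly tied eigenvalues, and these coefficients vary with $n$. We have assumed fully observed curves. The exact regret for non-Gaussian errors that satisfy neither (5) nor (6) is not determined here.

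## Appendix. Proofs

Write $N=n^{1/(\alpha+1)}$, so that $\delta_n=N/n=N^{-\alpha}$. For $\tau>0$ put $m_\tau=\tau^{-1/(\alpha+1)}$. We use the elementary bounds

$$q\sigma_q\le\omega_q\le(q\operatorname{tr}\Sigma)^{1/2},\qquad\omega_{2q}\le2\omega_q.$$

Sums involving the $a_j$ run over a complete orthonormal system of eigenfunctions of $M$, including null eigenfunctions. With $W_i=FZ_i$, define

$$S=S_1+S_2,\qquad S_1=\frac1n\sum_{i=1}^n\epsilon_i\otimes W_i,\qquad S_2=\frac12\left(\frac1n\sum_{i=1}^nW_i\otimes W_i-M\right).$$

In Sections A.1 and A.2 we assume (A1)–(A3) and $\beta\in\mathcal B$.

### A.1. Auxiliary results

**Lemma 1.** *We have $\mu_j\le Cj^{-\alpha-1}$, $\sum_j\sqrt{\mu_j}\le C$, and $\sum_j\min(\mu_j,\tau)\le C\tau m_\tau$ for every $\tau>0$.*

*Proof.* Composing $F$ with the projection onto the span of $e_1,\ldots,e_m$ gives a coefficient of rank at most $m$ and risk at most $L^2\gamma_{m+1}$. Hence $\rho_m\le L^2\gamma_{m+1}$ for $m\ge0$, and

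$$(j/2)\mu_j\le\rho_{\lfloor j/2\rfloor}\le Cj^{-\alpha}.$$

The second claim follows because $\alpha>1$. The third follows by comparison with $\int_0^\infty\min(Cx^{-\alpha-1},\tau)\,dx$. ∎

The first bound in the next lemma is the known rate for the full-rank estimator [12]. We prove it because we need it in expectation.

**Lemma 2.** *Let $R_0=\|(\hat F-F)T^{1/2}\|_2^2$ and $\Delta=\hat M-M-S-S^*$. Then $\mathrm ER_0\le C\delta_n$ and $\mathrm E\|\Delta\|_1\le C\delta_n$.*

*Proof.* Put $T_\lambda=T+\lambda I$, $\hat T_\lambda=\hat T+\lambda I$, $U=n^{-1}\sum_i\epsilon_i\otimes Z_i$ and $V=U-\lambda F$. Then $\hat T_{YX}=F\hat T_\lambda+V$ and $S_1=UF^*$. Expanding the definitions gives

$$\hat F-F=V\hat T_\lambda^{-1},\qquad\Delta=V\hat T_\lambda^{-1}V^*-\lambda FF^*.$$

Let $\mathrm E_X$ denote expectation given $X_1,\ldots,X_n$. For any bounded operator $B$ depending only on these variables, (A3) gives

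$$\mathrm E_X\|VB\|_2^2\le\lambda^2L^2\|B\|^2+\operatorname{tr}(\Sigma)\operatorname{tr}(B^*\hat TB)/n.\tag{7}$$

By (A1), $\mathcal N=\operatorname{tr}(TT_\lambda^{-1})\le C\lambda^{-1/\alpha}\le CN$. Operator convexity of the inverse gives $\mathrm E\operatorname{tr}(\hat T\hat T_\lambda^{-1})\le\mathcal N$. Taking $B=\hat T_\lambda^{-1/2}$ in (7), we obtain

$$\mathrm E\|\Delta\|_1\le2\lambda L^2+\operatorname{tr}(\Sigma)\mathcal N/n\le C\delta_n.$$

Next let $\Gamma=\|T_\lambda^{1/2}\hat T_\lambda^{-1}T_\lambda^{1/2}\|$. Taking $B=\hat T_\lambda^{-1}T^{1/2}$ in (7) gives

$$\mathrm E_XR_0\le\Gamma\{\lambda L^2+\operatorname{tr}(\Sigma)\mathcal N/n\}.$$

It remains to show that $\mathrm E\Gamma\le C$. Fix the integer $p=\lceil\alpha/(\alpha-1)\rceil$. We always have $\Gamma\le1+\gamma_1/\lambda$, which suffices if $n<p$. Otherwise take $p$ disjoint subsamples of size $n_0=\lfloor n/p\rfloor\ge n/(2p)$. If $\tilde T$ is the analogue of $\hat T$ for one subsample, then by (A2),

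$$\mathrm E\|T_\lambda^{-1/2}(\tilde T-T)T_\lambda^{-1/2}\|_2^2\le\frac{\mathrm E\|T_\lambda^{-1/2}Z\|^4}{n_0}\le\frac{\kappa\mathcal N^2}{n_0}\le Cn^{-(\alpha-1)/(\alpha+1)}.$$

If the norm on the left is at most $1/2$ for some subsample, then $\hat T_\lambda\succeq(n_0/n)(\tilde T+\lambda I)\succeq T_\lambda/(4p)$, so $\Gamma\le4p$. By Markov's inequality and independence, the complementary event has probability at most $Cn^{-p(\alpha-1)/(\alpha+1)}\le C\delta_n$. Therefore $\mathrm E\Gamma\le4p+C\delta_n(1+\gamma_1/\lambda)\le C$. ∎

For $\tau>0$, let $\Pi_\tau$ and $Q_\tau$ be the spectral projections of $M$ for $(\tau/2,\infty)$ and $[0,4\tau]$, respectively. Define

$$G_\tau=\Pi_\tau SQ_\tau,\qquad J_\tau=\sum_j\frac{\|Sa_j\|^2}{\max(\mu_j,\tau)},\qquad\hat\rho_q=\operatorname{tr}\{(I-\hat P_q)M\}.$$

The following deterministic bound shows that only the block $G_\tau$ of $S$ contributes to first order.

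**Lemma 3.** *If $q\ge1$ and the intervals $[\mu_{q+1},\mu_q]$ and $[\tau,2\tau]$ intersect, then*

$$\hat\rho_q-\rho_q\le2\|\Delta\|_1+72J_\tau+8\|G_\tau\|_{(q)}.$$

*Proof.* Put $D=\hat P_q-P_q$ and $\mathcal E=\hat\rho_q-\rho_q=-\operatorname{tr}(MD)$. The quantity $\|Da_j\|^2$ equals $-\langle Da_j,a_j\rangle$ for $j\le q$, and equals $\langle Da_j,a_j\rangle$ otherwise. Since $\operatorname{tr}D=0$, we obtain the identity used in [17]: for any $\theta\in[\mu_{q+1},\mu_q]$,

$$\mathcal E=\sum_j|\mu_j-\theta|\,\|Da_j\|^2.\tag{8}$$

Also $\operatorname{tr}(\hat MD)\ge0$ and $\|D\|\le1$, so

$$\mathcal E\le\operatorname{tr}\{(\hat M-M)D\}\le2\operatorname{tr}(DS)+\|\Delta\|_1.\tag{9}$$

Choose $\theta$ in the intersection of the two intervals, and decompose

$$S=S(I-Q_\tau)+(I-\Pi_\tau)SQ_\tau+G_\tau.$$

If $\mu_j>4\tau$, then $|\mu_j-\theta|\ge\mu_j/2$. By (8) and the Cauchy–Schwarz inequality,

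$$\operatorname{tr}\{DS(I-Q_\tau)\}=\sum_{\mu_j>4\tau}\langle Sa_j,Da_j\rangle\le(2\mathcal EJ_\tau)^{1/2}.$$

If $\mu_j\le\tau/2$, then $|\mu_j-\theta|\ge\tau/2$, so $\|D(I-\Pi_\tau)\|_2^2\le2\mathcal E/\tau$. Together with $\|SQ_\tau\|_2^2\le4\tau J_\tau$, this gives

$$\operatorname{tr}\{D(I-\Pi_\tau)SQ_\tau\}\le2(2\mathcal EJ_\tau)^{1/2}.$$

Finally, $\operatorname{tr}(DG_\tau)\le2\|G_\tau\|_{(q)}$, since $D$ is a difference of two projections of rank $q$. Insert these three bounds in (9) and use $6(2\mathcal EJ_\tau)^{1/2}\le\mathcal E/2+36J_\tau$. ∎

**Lemma 4.** *Let $\tau>0$, let $d$ be the rank of $\Pi_\tau$, and set $\omega_0=0$. Then $d\le Cm_\tau$, and:*

*(a) $\mathrm EJ_\tau\le Cm_\tau/n$;*

*(b) $\mathrm E\|G_\tau\|_1^2\le C\omega_d^2\,\tau m_\tau/n$;*

*(c) if $\tau\ge1/n$ and either (B1) or (6) holds, then $\mathrm E\|G_\tau\|_{(q)}^2\le C\omega_q^2\,\tau m_\tau/n$ for all $q\ge1$.*

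*Proof.* Drop the subscript from $\Pi_\tau$ and $Q_\tau$, and put $x=\operatorname{tr}(QM)$. Lemma 1 gives $d\le Cm_\tau$ and $x\le C\tau m_\tau$. By (A2) and (A3), for all $u,v$,

$$\mathrm E\langle S_1v,u\rangle^2\le\frac{\langle\Sigma u,u\rangle\langle Mv,v\rangle}{n},\qquad\mathrm E\langle S_2v,u\rangle^2\le\frac{\kappa\langle Mu,u\rangle\langle Mv,v\rangle}{4n}.\tag{10}$$

Thus $\mathrm E\|Sa_j\|^2\le C\mu_j/n$, and (a) follows from Lemma 1.

For (b) and (c) we may assume $d\ge1$, since otherwise $G_\tau=0$. Recall that $\|B\|_1\le\sum_l\|B^*u_l\|$ whenever the range of $B$ lies in the closed span of an orthonormal system $(u_l)$. Using the system $(a_j)$, Minkowski's inequality, (10) and Lemma 1, we get

$$(\mathrm E\|\Pi S_2Q\|_1^2)^{1/2}\le\sum_j(\kappa\mu_jx/n)^{1/2}\le C(x/n)^{1/2}.\tag{11}$$

Now let $u_1,\ldots,u_d$ be an orthonormal basis of the range of $\Pi$ that diagonalizes $\Pi\Sigma\Pi$, in decreasing order of eigenvalue. The min–max principle gives $\langle\Sigma u_l,u_l\rangle\le\sigma_l^2$. The same argument then yields

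$$(\mathrm E\|\Pi S_1Q\|_1^2)^{1/2}\le\omega_d(x/n)^{1/2}.$$

As $\omega_d\ge\sigma_1>0$, this proves (b), and also (c) when $q\ge d$.

Let $q<d$, and write $\Pi=\Pi'+\Pi''$, where $\Pi'$ projects onto the span of $u_1,\ldots,u_q$. As above, $\mathrm E\|\Pi'S_1Q\|_1^2\le\omega_q^2x/n$. In view of (11), only $\Pi''S_1Q$ remains to be bounded. Under (6), inequality (10) gives

$$\mathrm E\|\Pi''S_1Q\|_{(q)}^2\le q\,\mathrm E\|\Pi''S_1Q\|_2^2\le\frac{qx}{n}\sum_{l>q}\sigma_l^2\le c_4\omega_q^2x/n.$$

Under (B1), the variables $\langle\epsilon_i,u_l\rangle$, $q<l\le d$, are independent normals with variances at most $\sigma_q^2$. Hence

$$\mathrm E\|\Pi''S_1Q\|^2\le(\sigma_q^2/n)\,\mathrm E\|\Xi\Psi\|^2,$$

where $\Xi$ is a $(d-q)\times n$ standard Gaussian matrix independent of the predictors, and $\Psi v=n^{-1/2}(\langle W_i,Qv\rangle)_{i\le n}$.

Gordon's inequality states that $\mathrm E\|A\Xi B\|\le\|A\|\|B\|_2+\|A\|_2\|B\|$ for fixed matrices $A,B$; see [7, Proposition 10.1]. By the Gaussian Poincaré inequality, the conditional variance of $\|\Xi\Psi\|$ is at most $\|\Psi\|^2$. Therefore

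$$\mathrm E_X\|\Xi\Psi\|^2\le2\|\Psi\|_2^2+3d\|\Psi\|^2.$$

Since $\Psi^*\Psi=Q(M+2S_2)Q$, we have $\mathrm E\|\Psi\|_2^2=x$. Moreover, by (10),

$$\mathrm E\|\Psi\|^2\le4\tau+2\,\mathrm E\|QS_2Q\|_2\le4\tau+(\kappa/n)^{1/2}x\le C\tau,$$

where the last step uses $m_\tau\le N\le\sqrt n$. It follows that

$$\mathrm E\|\Pi''S_1Q\|_{(q)}^2\le q^2\,\mathrm E\|\Pi''S_1Q\|^2\le Cq^2\sigma_q^2\,\tau m_\tau/n\le C\omega_q^2\,\tau m_\tau/n.\qquad∎$$

### A.2. Upper bounds

By Pythagoras' theorem,

$$\mathcal R(\hat\beta_q)=\hat\rho_q+\|\hat P_q(\hat F-F)T^{1/2}\|_2^2\le\hat\rho_q+R_0.$$

By Lemma 2, it therefore suffices to prove each upper bound with $\hat\rho_q$ in place of $\mathcal R(\hat\beta_q)$. Note that $\hat\rho_q$ is nonincreasing in $q$.

Let $q_0$ be the number of $j$ with $\mu_j\ge1/n$. Lemma 1 gives $\rho_{q_0}\le C\delta_n$. If $q_0=0$, then $\hat\rho_{q_0}=\rho_{q_0}$. Otherwise Lemma 3 applies with $q=q_0$ and $\tau=1/n$. For this $\tau$, Lemma 4 gives $\mathrm EJ_\tau\le C\delta_n$ and $\mathrm E\|G_\tau\|_1\le C\sqrt{dN}/n\le C\delta_n$. In both cases,

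$$\mathrm E\sup_{q\ge q_0}\hat\rho_q=\mathrm E\hat\rho_{q_0}\le C\delta_n.\tag{12}$$

We also use the fact that, for a random variable $\xi\ge0$ and a number $y\ge0$,

$$\mathrm E(\xi-y)_+\le\min\{(\mathrm E\xi^2)^{1/2},\ \mathrm E\xi^2/y\},\tag{13}$$

with the second entry omitted when $y=0$.

**Proof of Proposition 1.** By (12) we may assume $r<q_0$. Take $q=r$ and $\theta=(1-g/2)\mu_r$ in (8). Then $\theta\ge\mu_{r+1}\ge1/n$, and $|\mu_j-\theta|\ge(g/2)\max(\mu_j,\theta)$ for every $j$. Hence $\operatorname{tr}(DS)\le(2\mathcal EJ_\theta/g)^{1/2}$, and (9) yields $\mathcal E\le8J_\theta/g+2\|\Delta\|_1$. Lemmas 2 and 4(a) finish the proof, since $m_\theta\le N$. ∎

**Proof of Theorem 1.** The ranks with $r+1\ge q_0$ are covered by (12). Put $\tau_i=2^i/n$ for $i\ge0$. If $r+1<q_0$, then $\tau_i\le\mu_{r+1}<2\tau_i$ for some $i$, and $\rho_{r+1}\le\rho_r-\tau_i$. Lemma 3 therefore gives

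$$\sup_{r:\,r+1<q_0}(\hat\rho_{r+1}-\rho_r)_+\le2\|\Delta\|_1+\sum_{i\ge0}\left\{72J_{\tau_i}+(8\|G_{\tau_i}\|_1-\tau_i)_+\right\}.$$

Let $m_i=m_{\tau_i}=2^{-i/(\alpha+1)}N$. Lemma 4(a) gives $\sum_i\mathrm EJ_{\tau_i}\le C\delta_n$.

Condition (5) implies $\omega_d^2\le Cd^{1/\alpha}$, so Lemma 4(b) gives $\mathrm E\|G_{\tau_i}\|_1^2\le Cm_i^{1/\alpha-\alpha}/n$. Set $y_i=m_i^{1+1/\alpha}/N$. By (13),

$$\mathrm E(8\|G_{\tau_i}\|_1-\tau_i)_+\le C\min\left\{\frac{m_i^{(1/\alpha-\alpha)/2}}{\sqrt n},\ \frac{m_i^{1+1/\alpha}}n\right\}=C\delta_n\min\{y_i^{-(\alpha-1)/2},\,y_i\}.$$

The $y_i$ form a geometric sequence with ratio $2^{-1/\alpha}$. Summing separately over $y_i\le1$ and $y_i>1$ bounds the total by $C\delta_n$. ∎

**Proof of the upper bound in Theorem 2.** Let $k'=\min(k,r)$ and $q=r+k'$. By (12) we may assume $q<q_0$. Put $\tau=\mu_q\ge1/n$ and $m=m_\tau$. Then $m\le N$, and Lemma 1 gives $m\ge cr$. Since $\rho_q\le\rho_r-k'\tau$, Lemma 3 implies

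$$(\hat\rho_{r+k}-\rho_r)_+\le2\|\Delta\|_1+72J_\tau+(8\|G_\tau\|_{(q)}-k'\tau)_+.$$

The first two terms have expectation at most $C\delta_n$. By Lemma 4(c), (13) and $\omega_q\le2\omega_r$, the third has expectation at most $C\min(A_1,A_2)$, where

$$A_1=\frac{\omega_r}{m^{\alpha/2}\sqrt n},\qquad A_2=\frac{\omega_r^2m}{k'n}.$$

We always have $A_1\le C\omega_rr^{-\alpha/2}n^{-1/2}$, which settles the case $k=0$. If $1\le k\le r$, we have in addition

$$\min(A_1,A_2)\le A_1^{2/(\alpha+2)}A_2^{\alpha/(\alpha+2)}=(\omega_r^2/n)^{(\alpha+1)/(\alpha+2)}k^{-\alpha/(\alpha+2)}.$$

If $k>r$, then $k'=r$ and $A_2\le\operatorname{tr}(\Sigma)\delta_n$. In each case the bound is at most $C\psi_n(r,k)$. ∎

### A.3. Lower bound in Theorem 2

We use hypercube priors, as in Assouad's method [18]. Let $\phi_1,\phi_2,\ldots$ be orthonormal with $\Sigma\phi_l=\sigma_l^2\phi_l$. The scores $\xi_j=\langle Z,e_j\rangle/\sqrt{\gamma_j}$ are uncorrelated with unit variance. A finite matrix $\mathbf A$ with $p$ columns defines a coefficient through

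$$F=\sum_{l,j}A_{lj}\gamma_j^{-1/2}\phi_l\otimes e_j,\qquad\text{so that}\qquad FZ=\sum_{l,j}A_{lj}\xi_j\phi_l.$$

Then $\|F\|_2^2\le\|\mathbf A\|_2^2/\gamma_p$, and $M$ has matrix $\mathbf A\mathbf A^\top$ in the system $(\phi_l)$.

Fix a sufficiently small constant $c_0\le1/16$, and put $h_l=c_0\sigma_l/\sqrt n$. In each prior below, some entries of $\mathbf A$ have the form $h_l\eta_{lj}$, where $l$ is the row index and the $\eta_{lj}$ are independent uniform signs. The other entries are fixed. Expectations now include the prior, and a bar denotes conditional expectation given the sample.

Suppose $\sigma_l>0$, and condition on all signs except $\eta_{lj}$. The two possible laws of the sample have Kullback–Leibler divergence $n(2h_l)^2/(2\sigma_l^2)=2c_0^2$. By Pinsker's inequality, their total variation distance is at most $c_0$. This distance equals the expected absolute posterior mean of $\eta_{lj}$ given the sample and the other signs. Jensen's inequality then gives $\mathrm E\bar\eta_{lj}^2\le\mathrm E|\bar\eta_{lj}|\le c_0$. Consequently,

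$$\mathrm E(h_l\bar\eta_{lj})^2\le c_0h_l^2,\tag{14}$$

and this holds trivially if $\sigma_l=0$.

*Step 1: the term $\delta_n$.* Let $p=\lceil N\rceil$, and let $\mathbf A$ be the single row $h_1(\eta_{11},\ldots,\eta_{1p})$. Then $\|F\|_2^2\le Cc_0^2\le L^2$ for small $c_0$, and $\rho_r=0$. The functions $\xi_j\phi_1$ are orthonormal for the prediction norm. By Bessel's inequality, any estimator satisfies $\mathcal R(\tilde\beta)\ge\sum_{j\le p}(\tilde A_j-h_1\eta_{1j})^2$ for certain statistics $\tilde A_j$. The posterior mean minimizes the expected squared error, so (14) gives

$$\operatorname{Reg}_n(r,k)\ge ph_1^2(1-c_0)\ge c\delta_n.\tag{15}$$

*Step 2: a cluster of nearly tied eigenvalues.* Let $m$ be an integer with $r\le m\le N$. Put $\tau=c_0^2m^{-\alpha-1}$ and

$$\mathbf A=\begin{pmatrix}\sqrt\tau\,\mathbf I_r&\Theta\\0&\sqrt\tau\,\mathbf I_m\end{pmatrix},\qquad\Theta=(h_l\eta_{lj})_{l\le r,\,j\le m}.$$

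We have $\|\Theta\|_2^2\le c_0^2\operatorname{tr}(\Sigma)m/n$ and $1/n\le m^{-\alpha-1}$. For small $c_0$ it follows that

$$\|\mathbf A\|_2^2\le c_0^2(2+\operatorname{tr}\Sigma)m^{-\alpha}\le L^2\gamma_{2m},$$

so the prior is supported by $\mathcal B$. Moreover,

$$\mathbf A\mathbf A^\top=\tau\mathbf I_{r+m}+\sqrt\tau\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}+\begin{pmatrix}\Theta\Theta^\top&0\\0&0\end{pmatrix}.\tag{16}$$

The nonzero eigenvalues of the off-diagonal block matrix in (16) are the nonzero singular values of $\Theta$ and their negatives. The last matrix is positive semidefinite. Thus

$$\sum_{j\le r}\mu_j\ge r\tau+\sqrt\tau\,\|\Theta\|_1.$$

Let $\tilde P$ project onto the range of an estimator $\tilde\beta$ of rank at most $r+k$. The middle term of (16) is linear in $\Theta$, and $\tilde P$ is a function of the sample. Conditioning on the sample therefore gives

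$$\mathrm E\operatorname{tr}(\tilde PM)\le(r+k)\tau+\sqrt\tau\,\mathrm E\|\bar\Theta\|_1+c_0^2\operatorname{tr}(\Sigma)\delta_n.$$

By (4), we conclude that

$$\mathrm E\{\mathcal R(\tilde\beta)-\rho_r\}\ge\sqrt\tau\,(\mathrm E\|\Theta\|_1-\mathrm E\|\bar\Theta\|_1)-k\tau-c_0^2\operatorname{tr}(\Sigma)\delta_n.\tag{17}$$

The trace norm is at most the sum of the Euclidean norms of the rows. Hence (14) gives

$$\mathrm E\|\bar\Theta\|_1\le\sqrt{c_0m}\sum_{l\le r}h_l\le\frac{\sqrt m}4\sum_{l\le r}h_l.$$

To bound $\mathrm E\|\Theta\|_1$ from below, let $d_l$ be the distance from the $l$th row of signs to the span of the preceding rows of signs. Testing $\Theta$ against the Gram–Schmidt orthonormalization of these rows, with zero in place of any dependent row, gives $\|\Theta\|_1\ge\sum_lh_ld_l$. We have $\mathrm Ed_l^2\ge m-l+1$ and $d_l\le\sqrt m$, so $\mathrm Ed_l\ge(m-l+1)/\sqrt m$. Both $h_l$ and $m-l+1$ are nonincreasing in $l$. Chebyshev's sum inequality and $r\le m$ now yield

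$$\mathrm E\|\Theta\|_1\ge\frac{m-(r-1)/2}{\sqrt m}\sum_{l\le r}h_l\ge\frac{\sqrt m}2\sum_{l\le r}h_l.$$

Since $\sum_{l\le r}h_l=c_0\omega_r/\sqrt n$, inequality (17) becomes

$$\operatorname{Reg}_n(r,k)\ge c_0^2\left\{\frac{\omega_r}{4m^{\alpha/2}\sqrt n}-\frac k{m^{\alpha+1}}-\operatorname{tr}(\Sigma)\delta_n\right\},\qquad r\le m\le N.\tag{18}$$

*Step 3: choice of $m$.* Let

$$m=\left\lceil\max\{r,\ (8k\sqrt n/\omega_r)^{2/(\alpha+2)}\}\right\rceil,\qquad v=\omega_rm^{-\alpha/2}n^{-1/2}.$$

Then $\psi_n(r,k)\asymp\delta_n+v$ and $km^{-\alpha-1}\le v/8$.

If $m\le N$, then (18) and (15) give $v\le C\{\operatorname{Reg}_n(r,k)+\delta_n\}\le C\operatorname{Reg}_n(r,k)$. If $m>N$, then

$$v\le(\operatorname{tr}\Sigma)^{1/2}m^{(1-\alpha)/2}n^{-1/2}\le C\delta_n,$$

and (15) alone suffices. In both cases $\operatorname{Reg}_n(r,k)\ge c\psi_n(r,k)$. ∎

### A.4. Proofs of the corollaries

Theorem 2 can be written as

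$$\frac{\operatorname{Reg}_n(r,k)}{\delta_n}\asymp1+\min\left\{\left(\frac{\omega_r^2N^{\alpha-1}}{r^\alpha}\right)^{1/2},\ \left(\frac{\omega_r^{2\alpha+2}}{Nk^\alpha}\right)^{1/(\alpha+2)}\right\}.\tag{19}$$

**Proof of Corollary 1.** Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). Since $\operatorname{Reg}_n(r,k)$ is nonincreasing in $k$, we may take $k\ge1$. Given $r$, choose $n=\lceil r^{(\alpha+1)^2/\alpha}\rceil$, so that $N\asymp r^{1+1/\alpha}$. With $z_r=\omega_rr^{-1/(2\alpha)}$, the minimum in (19) has order

$$\min\{z_r,\ z_r^{(2\alpha+2)/(\alpha+2)}k^{-\alpha/(\alpha+2)}\}.$$

By (iii), the sequence $z_r$ is therefore bounded. Hence $\sigma_r\le\omega_r/r=O(r^{-1+1/(2\alpha)})$, which is (i). ∎

**Proof of Corollary 2.** Put $x=2-\nu\in(1/\alpha,1)$, so that $\omega_r^2\asymp r^x$. Let

$$r_*=N^{(\alpha-1)/(\alpha-x)},\qquad k_*=N^{(\alpha x-1)/(\alpha-x)}=n^\zeta.$$

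With $u=r/r_*$, the minimum in (19) has order

$$\min\left[u^{-(\alpha-x)/2},\ \{u^{x(\alpha+1)}(k_*/k_n)^\alpha\}^{1/(\alpha+2)}\right].$$

Suppose $k_n\ge ck_*$ for all large $n$. Then the first entry is bounded for $u\ge1$ and the second for $u\le1$, so the regret is $O(\delta_n)$ uniformly in $r$.

Conversely, suppose $k_n/k_*\to0$ along a subsequence. Fix $u_0\in(0,1)$ and take $r=\lceil u_0r_*\rceil$. Since $r_*\to\infty$, the displayed minimum tends to $u_0^{-(\alpha-x)/2}$ along the subsequence. This limit is arbitrarily large for small $u_0$, so the regret is not $O(\delta_n)$ uniformly in $r$. ∎
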